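# Exact step conditions for the normalized CQ algorithm for the split equality problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang (2017) proved that the CQ algorithm with normalized steps, which uses no operator norms, converges weakly on every consistent split equality problem in Hilbert spaces if its parameters satisfy $\sum\varrho_k=\infty$ and $\sum\varrho_k^2<\infty$. We determine how far these hypotheses can be relaxed for the same algorithm. If $\varrho_k\to0$ and $\sum\varrho_k=\infty$, the iterates converge weakly on inconsistent problems that have a least-squares solution. They converge strongly on consistent, boundedly regular problems whose constraint set is locally invariant along the solution set. In finite dimensions this covers all solvable problems given by finitely many convex real-analytic inequalities. For arbitrary closed convex sets, the residual norm tends to its infimum if $\sum\varrho_k=\infty$ and $\varrho_k^2\log k\to0$, and among nonincreasing sequences these conditions are necessary for such a guarantee. Finally, among all positive sequences, Wang's conditions are necessary for weak convergence to a solution on every consistent problem.

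**Keywords** Split equality problem · CQ algorithm · Variable step · Last iterate · Projection

**Mathematics Subject Classification** 47J25 · 65K05 · 90C25

## 1 Introduction

The split feasibility problem (SFP) of Censor and Elfving [5] asks for a point $\hat x$ with

$$\hat x\in C\quad\text{and}\quad A\hat x\in Q, \tag{1}$$

where $C,Q$ are nonempty closed convex sets and $A$ is a bounded linear operator. Byrne's CQ algorithm [3] solves it by the iteration $x_{k+1}=P_C(x_k-\tau A^*(I-P_Q)Ax_k)$ with $0<\tau<2/\|A\|^2$. To avoid estimating $\|A\|$, Yang [21] replaced $\tau$ by $\varrho_k/\|A^*(I-P_Q)Ax_k\|$, where the positive numbers $\varrho_k$ satisfy

$$\sum_k\varrho_k=\infty,\qquad \sum_k\varrho_k^2<\infty. \tag{2}$$

The split equality problem (SEP) of Moudafi [12] involves a second operator $B$ and asks for

$$\hat x\in C,\quad \hat y\in Q,\quad A\hat x=B\hat y. \tag{3}$$

Byrne and Moudafi [4] adapted the CQ algorithm to (3). Wang [20] equipped their method with Yang's step and proved weak convergence to a solution, assuming (2) and the consistency of (3).

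Several other methods avoid operator norms. They use self-adaptive steps [7, 11, 19], alternating updates [22], or primal–dual schemes of optimal complexity [8]. These change the algorithm, and we make no comparison of speed with them. For normalized steps, the closest results come from subgradient theory. Alber, Iusem and Solodov [1] proved weak convergence of a normalized projected subgradient method for solvable convex programs, again under (2). Under the weaker condition

$$\varrho_k\to0,\qquad\sum_k\varrho_k=\infty, \tag{4}$$

the classical theorem [16] assumes a bounded solution set in $\mathbb R^n$ and shows that the distance to this set tends to zero. Last-iterate estimates for subgradient methods are given in [10, 15]; for steps $k^{-p}$ with $p\le1/2$ they have order $k^{-p}\log k$. Takezawa and Gorbunov [17] recently studied the last iterate of normalized gradient descent and noted that no lower bound was known in the smooth case.

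This leaves a natural question: for which sequences $(\varrho_k)$ does Wang's algorithm converge? We give three answers.

1. Condition (4) suffices for convergence of the whole sequence on inconsistent problems with a least-squares solution, and on consistent problems that are flat and boundedly regular in the sense of Definition 2 (Theorem 1). In finite dimensions, this includes all solvable problems given by finitely many convex real-analytic inequalities, without boundedness, uniqueness or a constraint qualification.
2. For every SEP, the residual norm tends to its infimum if $\sum\varrho_k=\infty$ and $\varrho_k^2\log k\to0$ (Theorem 2). This criterion is exact among nonincreasing sequences. For consistent problems and $\varrho_k=k^{-p}$ with $0<p<1/2$, the sharp order of the residual is $k^{-p}\sqrt{\log k}$ (Theorem 3).
3. A positive sequence guarantees weak convergence to a solution on every consistent SEP in Hilbert spaces if and only if it satisfies (2) (Theorem 3). So some restriction on the problem, as in the first answer, is unavoidable.

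## 2 Preliminary

Throughout, Hilbert spaces are real. In this section $D$ is a nonempty closed convex subset of a Hilbert space $H$.

**Definition 1** A sequence $(z_k)$ in $H$ is *quasi-Fejér monotone* with respect to $D$ if there is a summable nonnegative sequence $(\epsilon_k)$ such that $\|z_{k+1}-z\|^2\le\|z_k-z\|^2+\epsilon_k$ for all large $k$ and all $z\in D$.

**Lemma 1** [6] *Such a sequence is bounded. If all its weak cluster points lie in $D$, it converges weakly.*

**Lemma 2** [2] *The projection $P_D$ is nonexpansive. A point $p\in D$ equals $P_Dx$ if and only if $\langle x-p,p-z\rangle\ge0$ for all $z\in D$.*

The next lemma is the familiar property of faithfully convex functions [14].

**Lemma 3** *Let $g:\mathbb R^n\to\mathbb R$ be convex and real-analytic, and let $V$ be a subspace. Suppose that $g(z^*)=0$ and that $g\le0$ near $z^*$ in $z^*+V$. Then $g(z+w)=g(z)$ for all $z\in\mathbb R^n$ and $w\in V$.*

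*Proof* By convexity $g$ vanishes near $z^*$ in $z^*+V$, and by analyticity it vanishes on all of $z^*+V$. For $0<t<1$,
$$g((1-t)z+tz^*+w)\le(1-t)g(z)+t\,g(z^*+w/t)=(1-t)g(z).$$
Letting $t\to0$ gives $g(z+w)\le g(z)$. Replacing $(z,w)$ by $(z+w,-w)$ gives equality. □

## 3 The algorithm and its convergence

Let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty, closed and convex. Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators between Hilbert spaces. Wang's algorithm starts from $(x_1,y_1)\in C\times Q$. It stops if $r_k:=Ax_k-By_k$ vanishes, and otherwise computes

$$\left[\begin{array}{l}x_{k+1}=P_C(x_k-\tau_kA^*r_k),\\ y_{k+1}=P_Q(y_k+\tau_kB^*r_k),\end{array}\right.\qquad \tau_k=\frac{\varrho_k}{\max(\|A^*r_k\|,\|B^*r_k\|)}. \tag{5}$$

Put $z_k=(x_k,y_k)$, $\Omega=C\times Q$, $G(x,y)=Ax-By$ and $L=\|G\|^2$. Then $r_k=Gz_k$ and

$$z_{k+1}=P_\Omega(z_k-\tau_kG^*r_k),\qquad \varrho_k\le\tau_k\|G^*r_k\|\le\sqrt2\,\varrho_k. \tag{6}$$

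*Remark 1* The step is well defined because $\|r_k\|^2=\langle G^*r_k,z_k\rangle$. If the algorithm stops, it has found a solution, and we regard the sequence as constant from then on. In the convergence proofs we may therefore assume that it never stops. Starting in $\Omega$ is no restriction, since one iteration leads there.

Define
$$\mu=\inf_{z\in\Omega}\|Gz\|,\qquad \mathbb S=\{z\in\Omega:\|Gz\|=\mu\}.$$
The SEP is *solvable* if $\mathbb S\ne\emptyset$, and *consistent* if moreover $\mu=0$.

We call an index $k$ *short* if $\tau_kL\le1$, and *long* otherwise. The analysis rests on the fact that only long indices produce error terms.

**Lemma 4** *Let $z\in\Omega$.*

(i) *For every $k$, we have $\|r_{k+1}\|\le\|r_k\|+\sqrt{2L}\,\varrho_k$ and*
$$\|z_{k+1}-z\|^2\le\|z_k-z\|^2-2\tau_k\langle r_k,r_k-Gz\rangle+2\varrho_k^2. \tag{7}$$

(ii) *If $k$ is short, then $\|r_{k+1}\|\le\|r_k\|$ and*
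$$\|z_{k+1}-z\|^2\le\|z_k-z\|^2-\tau_k(\|r_{k+1}\|^2-\|Gz\|^2). \tag{8}$$

(iii) *If $\sum\varrho_k=\infty$, then $\sum\tau_k=\infty$. If in addition $\mathbb S\neq\emptyset$ and only finitely many indices are long, then $\|r_k\|\to\mu$ and $(z_k)$ converges weakly to a point of $\mathbb S$.*

*Proof* Part (i) follows from (6) and the nonexpansiveness of $P_\Omega$.

For (ii), Lemma 2 gives
$$2\tau_k\langle r_k,r_{k+1}-Gz\rangle\le\|z_k-z\|^2-\|z_{k+1}-z\|^2-\|z_{k+1}-z_k\|^2.$$
Also,
$$2\langle r_k,r_{k+1}-Gz\rangle=\|r_{k+1}\|^2-\|Gz\|^2+\|r_k-Gz\|^2-\|r_{k+1}-r_k\|^2.$$
Since $\tau_k\|r_{k+1}-r_k\|^2\le\|z_{k+1}-z_k\|^2$, we obtain (8). Taking $z=z_k$ gives $\|r_{k+1}\|\le\|r_k\|$.

In (iii), $\sum\tau_k=\infty$ is clear if infinitely many indices are long. Otherwise $\|r_k\|$ is eventually nonincreasing, and we use $\tau_k\ge\varrho_k/(\sqrt L\|r_k\|)$. In the latter case, if $\mathbb S\ne\emptyset$, then (8) shows that $(z_k)$ is quasi-Fejér monotone with respect to $\mathbb S$ and that $\sum\tau_k(\|r_{k+1}\|^2-\mu^2)<\infty$. Hence $\|r_k\|\to\mu$. By weak lower semicontinuity of the norm, all weak cluster points lie in $\mathbb S$, so Lemma 1 applies. □

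**Definition 2** Let the SEP be consistent, and let $V$ be the closed linear span of $\mathbb S-\mathbb S$. The problem is *flat* if there are $z^*\in\mathbb S$ and $\delta>0$ such that
$$z\in\Omega,\quad\|z-z^*\|\le\delta,\quad w\in V,\quad\|w\|\le\delta\quad\Longrightarrow\quad z+w\in\Omega.$$
As usual, it is *boundedly regular* if $\operatorname{dist}(z'_k,\mathbb S)\to0$ for every bounded sequence $(z'_k)$ in $\Omega$ with $Gz'_k\to0$.

By compactness, bounded regularity is automatic when $H_1$ and $H_2$ are finite-dimensional.

**Theorem 1** *Let $(z_k)$ be generated by (5), and let $(\varrho_k)$ satisfy (4).*

(i) *If the SEP is solvable and inconsistent, then $(z_k)$ converges weakly to a point of $\mathbb S$.*

(ii) *If the SEP is consistent, flat and boundedly regular, then $(z_k)$ converges strongly to a point of $\mathbb S$.*

*Proof* (i) Take $z^*\in\mathbb S$. Then $Gz^*$ is the element of least norm in the convex set $G(\Omega)$, so
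$$\mu^2\le\langle r_k,Gz^*\rangle\le\|G^*r_k\|\,\|z^*\|.$$
By (6), $\tau_k\le\sqrt2\,\|z^*\|\varrho_k/\mu^2\to0$. Lemma 4(iii) now applies.

(ii) Take $z^*$ and $\delta$ from Definition 2. Since $Gz^*=0$, we may translate $\Omega$ so that $z^*=0$. Then $\mathbb S\subseteq V\subseteq\ker G$. Write $z=u+v$ and $z_k=u_k+v_k$, with $u,u_k\in V$ and $v,v_k\in V^\perp$.

**Step 1.** *If $z\in\Omega$ and $\|v\|<\delta$, then $v\in\Omega$.*

Let $t$ be the largest number in $[0,1]$ with $tv\in\Omega$. For small $\eta>0$, the point $(1-\eta)tv+\eta z$ lies in $\Omega$ and has norm at most $\delta$. By flatness we may subtract $\eta u$ from it. Thus $(t+\eta(1-t))v\in\Omega$, which forces $t=1$.

**Step 2.** *We have $r_k\to0$ and $v_k\to0$.*

Fix $\epsilon\in(0,\delta)$. Every $v\in\Omega\cap V^\perp$ of norm $\epsilon$ is at distance $\epsilon$ from $\mathbb S$. By bounded regularity there is $c_\epsilon>0$ with $\|Gv\|\ge c_\epsilon\epsilon$ for all such $v$. For $z\in\Omega$ with $\|v\|\ge\epsilon$, apply Step 1 to $\epsilon z/\|v\|$. This yields
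$$\|v\|\le\max(\epsilon,\|Gz\|/c_\epsilon)\qquad\text{for all }z\in\Omega. \tag{9}$$
If $k$ is long, then (6) and (9) give
$$\|r_k\|^2=\langle G^*r_k,v_k\rangle\le\sqrt2\,L\varrho_k\max(\epsilon,\|r_k\|/c_\epsilon).$$
Suppose that infinitely many indices are long. Then $r_k\to0$ along them, and so does $r_{k+1}$ by Lemma 4(i). Short indices do not increase the residual norm, so $r_k\to0$. If only finitely many indices are long, the same follows from Lemma 4(iii). As $\epsilon$ is arbitrary, (9) gives $v_k\to0$.

**Step 3.** *The sequence $(u_k)$ converges strongly.*

We adapt the standard argument for Fejér sequences with respect to a ball [2, Chapter 5]. For large $k$, Step 1 and flatness give $v_{k+1}+w\in\Omega$ for all $w\in V$ with $\|w\|\le\delta$. Use these points in Lemma 2. Since $G^*r_k\perp V$, we get $\langle u_k-u_{k+1},u_{k+1}-w\rangle\ge0$. Optimizing over $w$ gives
$$2\delta\|u_k-u_{k+1}\|\le2\langle u_k-u_{k+1},u_{k+1}\rangle\le\|u_k\|^2-\|u_{k+1}\|^2.$$
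Hence $\sum\|u_k-u_{k+1}\|<\infty$. Therefore $(z_k)$ converges strongly, and its limit lies in $\mathbb S$ by Step 2. □

**Corollary 1** *Under (4), $(z_k)$ converges strongly to a point of $\mathbb S$ in each of the following cases.*

(a) *$H_1,H_2$ are finite-dimensional, the SEP is solvable, and each of $C,Q$ is defined by finitely many inequalities $g_i\le0$, with $g_i$ convex and real-analytic on the whole space.*

(b) *$H_1,H_2$ are finite-dimensional, and (3) has a solution in the relative interior of $C\times Q$.*

(c) *$G$ has closed range, and (3) has a solution in the interior of $C\times Q$.*

*Proof* In (a), the inconsistent case is Theorem 1(i). Otherwise take $z^*$ in the relative interior of $\mathbb S$, and regard the $g_i$ as functions on $H_1\times H_2$. Those active at $z^*$ are invariant along $V$ by Lemma 3, and the others are negative near $z^*$. So the problem is flat.

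In (b) and (c), flatness holds at the given solution because $V$ is parallel to the affine hull of $\Omega$. It remains to check bounded regularity in (c). Translate so that the solution is $0$ and $\Omega$ contains the closed ball of radius $\delta$. Write $z\in\Omega$ as $u+v$ with $u\in\ker G$ and $v\perp\ker G$. Closedness of the range gives $\|v\|\le c\|Gz\|$ for a constant $c$. If $v\neq0$, then $\delta u/(\delta+\|v\|)$ is a convex combination of $z$ and $-\delta v/\|v\|$, so it lies in $\mathbb S$. Hence $\operatorname{dist}(z,\mathbb S)\le c(1+\|z\|/\delta)\|Gz\|$. □

*Remark 2* Case (a) includes polyhedra, ellipsoids and their finite intersections. The experiment in [20] uses a ball and a box. For that problem, $\varrho_k=k^{-p}$ gives convergence for every $p\in(0,1]$, whether or not the data are consistent.

We turn to arbitrary sets. The next lemma uses the comparison of tail averages from [10, 15]. The additional point is that only long indices contribute errors, and each of them also adds more than $1/L$ to the weights.

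**Lemma 5** *Let $1\le m<N$, $z\in\Omega$ and $0<\theta<1$. Put $W_j=\theta/L+\sum_{k=j}^{N-1}\tau_k$. Then*
$$(1-\theta)\|r_N\|^2\le\|Gz\|^2+\frac{\|z_m-z\|^2}{W_m}+\sum_{\substack{m\le k<N\\ k\text{ long}}}\frac{2\varrho_k^2}{W_{k+1}}. \tag{10}$$
*If $k_1>k_2>\dots>k_n$ are the long indices in $[m,N)$, then $W_{k_l+1}\ge\theta l/L$.*

*Proof* For this proof only, replace the $N$th step by $\tau_N=\theta/L$. This does not affect $z_1,\dots,z_N$. Set
$$(\varphi_k,\epsilon_k)=\begin{cases}(\|r_{k+1}\|^2,\ 0),&k<N\text{ short},\\ (\|r_k\|^2,\ 2\varrho_k^2),&k<N\text{ long},\\ (\|r_N\|^2,\ \theta\tau_N\|r_N\|^2),&k=N.\end{cases}$$
For $k=N$, inequality (7) holds with the error $\tau_N^2\|G^*r_N\|^2\le\epsilon_N$ in place of $2\varrho_N^2$. Since $2\langle r_k,r_k-Gz\rangle\ge\|r_k\|^2-\|Gz\|^2$, (7) and (8) give
$$\tau_k(\varphi_k-\|Gz\|^2)\le\|z_k-z\|^2-\|z_{k+1}-z\|^2+\epsilon_k\qquad(m\le k\le N).$$
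Let $\Phi_j=W_j^{-1}\sum_{k=j}^N\tau_k\varphi_k$ and $E_j=\sum_{k=j}^N\epsilon_k$. Summation yields
$$\Phi_j-E_j/W_j\le\|Gz\|^2+\|z_j-z\|^2/W_j\qquad(z\in\Omega). \tag{11}$$
In particular, $\Phi_j-\|r_j\|^2\le E_j/W_j$. For $j<N$ we have
$$\Phi_{j+1}-\Phi_j=\frac{\tau_j}{W_j}(\Phi_{j+1}-\varphi_j)=\frac{\tau_j}{W_{j+1}}(\Phi_j-\varphi_j).$$
Use the first expression when $j$ is short and the second when $j$ is long. In both cases $\Phi_{j+1}-\Phi_j\le E_j(1/W_{j+1}-1/W_j)$, that is,
$$\Phi_{j+1}-\frac{E_{j+1}}{W_{j+1}}\le\Phi_j-\frac{E_j}{W_j}+\frac{\epsilon_j}{W_{j+1}}.$$
Sum over $m\le j<N$ and apply (11) with $j=m$. Since $\Phi_N-E_N/W_N=(1-\theta)\|r_N\|^2$, this proves (10). Finally, $LW_{k_l+1}\ge\theta+l-1\ge\theta l$. □

**Theorem 2** *Let $(z_k)$ be generated by (5).*

(i) *Suppose that $\sum\varrho_k=\infty$, and that either $\varrho_k^2\log k\to0$ or $\sum\varrho_k^q<\infty$ for some $q>0$. Then $\|Ax_k-By_k\|\to\mu$, whether or not the SEP is solvable.*

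(ii) *If the SEP is consistent and $d=\operatorname{dist}(z_1,\mathbb S)$, then for every positive sequence $(\varrho_k)$ and all $1\le m<N$,*
$$\|Ax_N-By_N\|\le\|G\|\left(\frac{d^2+2\sum_{k<N}\varrho_k^2}{\sum_{k=m}^{N-1}\varrho_k}+3\sqrt{1+\log N}\,\max_{m\le k<N}\varrho_k\right). \tag{12}$$

*Proof* (i) Let
$$\omega(K)=\sup\Big\{\sum_{l=1}^n\varrho_{k_l}^2/l:\ n\ge1,\ k_1>\dots>k_n\ge K\Big\}.$$
Take $m=1$ in Lemma 5 and let $N\to\infty$. For fixed $j$, Lemma 4(iii) gives $W_j\to\infty$. Hence, for every $K$,
$$(1-\theta)\limsup_N\|r_N\|^2\le\|Gz\|^2+2L\,\omega(K)/\theta.$$
It suffices to show that $\omega(K)\to0$. We can then let $K\to\infty$, let $\theta\to0$, and take the infimum over $z\in\Omega$.

If $\sum\varrho_k^q<\infty$, we may assume $q>2$, and Hölder's inequality gives $\omega(K)\to0$. In the other case, given $\eta>0$, choose $K$ such that $\varrho_k^2\le\eta/\log(k+1)$ for $k\ge K$. We have $k_l\ge n+1-l$. Splitting the sum at $l=n/2$ gives
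$$\sum_{l=1}^n\frac{\varrho_{k_l}^2}{l}\le\sum_{l=1}^n\frac{\eta}{l\log(n+2-l)}\le\eta\left(\frac{1+\log n}{\log(2+n/2)}+\frac1{\log2}\right)\le4\eta.$$

(ii) Let $z^*=P_{\mathbb S}z_1$ and $M=d^2+2\sum_{k<N}\varrho_k^2$. By (7),
$$\|z_m-z^*\|^2\le M,\qquad \sum_{k<N}\tau_k\|r_k\|^2\le M/2.$$
We bound the total weight from below, in the spirit of [9, 13]. Since $\varrho_k\le\sqrt L\,\tau_k\|r_k\|$, the Cauchy–Schwarz inequality gives $(\sum_{k=m}^{N-1}\varrho_k)^2\le LW_mM/2$. Lemma 5 with $\theta=1/2$ and $z=z^*$ now yields
$$\|r_N\|^2\le\frac{LM^2}{(\sum_{k=m}^{N-1}\varrho_k)^2}+8L(1+\log N)\max_{m\le k<N}\varrho_k^2,$$
and (12) follows. □

In the next theorem, "always" means for every consistent SEP in Hilbert spaces and every starting point in $C\times Q$.

**Theorem 3** *Let $(\varrho_k)$ be a positive sequence.*

(i) *Algorithm (5) always converges weakly to a solution if and only if (2) holds.*

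(ii) *Suppose that $(\varrho_k)$ is nonincreasing. Then $Ax_k-By_k\to0$ always holds if and only if $\sum\varrho_k=\infty$ and $\varrho_k^2\log k\to0$.*

(iii) *If $\varrho_k=k^{-p}$ with $0<p<1/2$, then $\|Ax_k-By_k\|=O(k^{-p}\sqrt{\log k})$ always holds, and $O$ cannot be replaced by $o$.*

*Proof* Sufficiency in (i) is Wang's theorem [20]. It also follows from (7), Theorem 2(i) and Lemma 1. Sufficiency in (ii) is Theorem 2(i). The bound in (iii) is (12) with $m=\lfloor N/2\rfloor$.

For necessity, first take $C=\mathbb R$, $A=1$, $Q=\{0\}$ and $B=0$, so that $x_{k+1}=x_k-\varrho_k\operatorname{sign}x_k$. If $\sum\varrho_k<\infty$, start from $x_1>\sum\varrho_k$. If $\varrho_k\not\to0$, start outside the countable set of sums $\pm\varrho_1\pm\dots\pm\varrho_n$, $n\ge0$, so that the algorithm never stops. In both cases $x_k\not\to0$. Thus (4) is necessary in (i) and (ii).

Example 1 below settles the remaining case of (i). Example 2 settles the remaining assertions of (ii) and (iii). □

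## 4 Demonstration examples

In all examples $Q=\{0\}$ and $B=0$. Algorithm (5) then becomes
$$x_{k+1}=P_C(x_k-\tau_kA^*Ax_k),\qquad\tau_k=\varrho_k/\|A^*Ax_k\|. \tag{13}$$
This is also Yang's iteration for (1) with $Q=\{0\}$, so the examples apply to that method too.

In the first two examples we prescribe the orbit and build $C$ from it, as in convex interpolation [18]. Put $x_0=0$, and suppose that points $x_k$ with $Ax_k\ne0$ for $k\ge1$ satisfy
$$\langle x_k-\tau_kA^*Ax_k-x_{k+1},\ x_{k+1}-x_j\rangle\ge0\qquad(k\ge1,\ j\ge0). \tag{14}$$
By Lemma 2, they obey (13) for $C=\overline{\operatorname{conv}}\{x_j:j\ge0\}$. The problem is consistent because $0\in C$.

**Example 1** *If $\varrho_k\to0$ and $\sum\varrho_k^2=\infty$, there are a compact convex set $C\ni0$ in $\ell^2$, an orthogonal projection $A$, and an orbit of (13) that does not converge weakly.*

*Proof* We construct an orbit that satisfies (14) with a margin of order $\varrho_k^2$ at selected indices. We then use this margin to move an extra coordinate back and forth.

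**Step 1.** *There are indices $1=k_1<k_2<\cdots$ such that*
$$\sum_{k_i<j<k_{i+1}}\varrho_j>\varrho_{k_i},\qquad\sum_i\varrho_{k_i}^2=\infty. \tag{15}$$

We use Vitali's selection argument. Let $t_k=\sum_{j<k}\varrho_j$, so that $t_k\to\infty$, and let $I_k=[t_k,t_k+2\varrho_k]$. Go through the indices in order of decreasing $\varrho_k$, and keep $k$ if $I_k$ misses all intervals kept earlier.

Every $I_j$ meets a kept interval $I_k$ with $\varrho_k\ge\varrho_j$; assign $j$ to one such $k$. Then $[t_j,t_{j+1}]\subseteq[t_k-2\varrho_k,t_k+3\varrho_k]$. So the indices assigned to $k$ satisfy $\sum\varrho_j^2\le5\varrho_k^2$, and $\sum\varrho_k^2$ diverges over the kept indices. Delete the finitely many kept indices whose intervals meet $I_1$, and add the index $1$. Disjointness of the intervals gives the first part of (15).

**Step 2.** *Construction of an auxiliary orbit.*

Let $g$, $e_i$ $(i\ge1)$, $f_i$ $(i\ge0)$ be an orthonormal basis. Let $A$ project onto the closed span of the $e_i$.

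Choose $a_i\in[\varrho_{k_i}/4,\varrho_{k_i}/2]$ different from all sums $\varrho_{k_i+1}+\dots+\varrho_j$. Let $l_i$ be the first $j$ for which this sum exceeds $a_i$. By (15), $k_i<l_i<k_{i+1}$. For a small $\epsilon_i\in(0,2^{-i}]$, put
$$(b_j,s_j)=\begin{cases}\big(a_i-\sum_{k_i<h<j}\varrho_h,\ \epsilon_i\big),&k_i<j\le l_i,\\ \big(s_{j-1}^5,\ s_{j-1}^3\big),&l_i<j<k_{i+1}.\end{cases}$$
All $b_j$ are positive, and $b_{l_i}<\varrho_{l_i}$. Let $\sigma_i=s_{k_{i+1}-1}$, and require $\epsilon_{i+1}\le\sigma_i^3$. Define $w_0=0$ and
$$w_{k_i}=\sigma_i^3e_i+\epsilon_i(f_{i-1}-f_i),\qquad w_j=-b_je_i+s_jf_i\quad(k_i<j<k_{i+1}).$$
Then $w_j\to0$, and $\sup_j\|w_j\|$ has a bound independent of the $\epsilon_i$. The vectors $e_i,f_i$ occur only in the $w_j$ with $k_i\le j\le k_{i+1}$.

Put $\nu_k=w_k-\varrho_kAw_k/\|Aw_k\|-w_{k+1}$. We claim that if $\epsilon_1,\epsilon_2,\dots$ are successively chosen small enough, then
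$$\langle\nu_k,w_{k+1}-w_j\rangle\ge\begin{cases}\varrho_k^2/16,&k=k_i\text{ and }j\notin(k_i,k_{i+1}),\\0,&\text{otherwise}.\end{cases} \tag{16}$$
The asymptotic estimates below are uniform in $j$ and in all later choices.

*Case $k=k_i$.* As $\epsilon_i\to0$, we have $\nu_k=-(\varrho_k-a_i)e_i+O(\epsilon_i)$. The left side of (16) is therefore
$$(\varrho_k-a_i)(a_i+\langle w_j,e_i\rangle)+O(\epsilon_i).$$
For $j\notin(k_i,k_{i+1})$ we have $\langle w_j,e_i\rangle\ge0$, so this is at least $\varrho_k^2/8-O(\epsilon_i)$. For each of the finitely many $j\in(k_i+1,k_{i+1})$ it has a positive limit. For $j=k+1$ the claim is trivial.

*Case $k_i<k<l_i$.* Here $\nu_k=0$.

*Case $l_i\le k<k_{i+1}$.* Put $\alpha=\langle\nu_k,e_i\rangle$ and $\beta=\langle\nu_k,f_i\rangle$. As $\epsilon_i\to0$, $\alpha$ has a positive limit, and $s_k-s_k^3\le\beta\le s_k$. Also $s_j^2=o(b_j)$ for $k_i<j<k_{i+1}$. For small $\epsilon_i$ it follows that
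$$\langle\nu_k,w_j\rangle\le-\alpha b_j+s_j^2\le0\quad(k_i<j\le k),\qquad\langle\nu_k,w_{k_i}\rangle\le\alpha\sigma_i^3-\sigma_i^2/2\le0.$$
For $j<k_i$ the inner product is zero. It remains to show that $\langle\nu_k,w_{k+1}\rangle$ is nonnegative and dominates the values at $j>k+1$.

If $k+1<k_{i+1}$, then $\langle\nu_k,w_{k+1}\rangle=(1+o(1))s_k^4$, whereas $\langle\nu_k,w_j\rangle\le s_k^{10}$ for $j>k+1$.

If $k+1=k_{i+1}$, then $\nu_k=\alpha e_i+\beta f_i-\sigma_{i+1}^3e_{i+1}+\epsilon_{i+1}f_{i+1}$. Keep $\epsilon_i$ fixed and let $\epsilon_{i+1}\to0$. We get $\langle\nu_k,w_{k+1}\rangle=\sigma_i\epsilon_{i+1}+O(\epsilon_{i+1}^2)$, whereas $\langle\nu_k,w_j\rangle=O(\epsilon_{i+1}^2)$ for $j>k+1$.

Each $\epsilon_i$ is thus subject to finitely many smallness conditions, which depend only on earlier choices. This proves (16).

**Step 3.** *Adding the oscillating coordinate.*

Set
$$x_k=w_k+\xi_kg,\qquad\xi_k=\sin^2\Big(\frac1{16}\sum_{i:\,k_i<k}\varrho_{k_i}^2\Big).$$
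The left side of (14) equals
$$\langle\nu_k,w_{k+1}-w_j\rangle+(\xi_k-\xi_{k+1})(\xi_{k+1}-\xi_j).$$
The last product vanishes unless $k=k_i$ and $j\notin(k_i,k_{i+1})$. In that case it is at least $-\varrho_k^2/16$. So (16) implies (14).

Since $w_k\to0$, the set $\{x_k\}$ is relatively compact, and hence $C$ is compact. By (15) and $\varrho_k\to0$, every number in $[0,1]$ is a cluster point of $\langle x_k,g\rangle=\xi_k$. □

**Example 2** *Let $(\varrho_k)$ be nonincreasing with $\sum\varrho_k=\infty$. There are a closed convex set $C\ni0$ in $\ell^2$, an operator $A$ of norm one, and an orbit of (13) such that*
$$\|Ax_N\|\ge c\,\varrho_N\sqrt{\log N}\quad\text{for infinitely many }N,$$
*where $c>0$ is an absolute constant. If $\varrho_k^2\log k\not\to0$, they can be chosen so that also $Ax_k\not\to0$.*

*Proof* This time we use the margin to enlarge about $\log N$ coordinates, one after another. Each contributes a multiple of $\varrho_N^2$ to $\|Ax_N\|^2$.

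The operator $A$ is diagonal and nonnegative, with $Ae_i=e_i$ and $Af_i=0$. We take $x_k=w_k+u_k$, where $w_k$ lies in the span of the $e_i,f_i$, and $u_k$ lies in the span of further basis vectors introduced in Step 2.

**Step 1.** *The auxiliary orbit.*

Let $a_i=\varrho_{2i}$ for $i\ge1$, $a_0=a_1$, $w_0=0$, and
$$w_{2i-1}=\frac{a_i}{1024}e_i-\frac{a_i}{64}f_i+\frac{a_i^2}{16a_{i-1}}f_{i-1},\qquad w_{2i}=\frac{a_i}8(f_i-e_i)\qquad(i\ge1).$$
Step 2 will ensure that
$$\|A^2u_k\|\le\|Aw_k\|, \tag{17}$$
so that $\varrho_k/2\le\tau_k\|Aw_k\|\le\varrho_k$. Put $\nu_k=w_k-\tau_kAw_k-w_{k+1}$. We claim that, for $j\ne k+1$,
$$\langle\nu_k,w_{k+1}-w_j\rangle\ge\begin{cases}a_i^2/64,&k=2i-1,\\0,&k=2i.\end{cases} \tag{18}$$

For $k=2i-1$ we have
$$\nu_k=-\alpha e_i-\frac{9a_i}{64}f_i+\frac{a_i^2}{16a_{i-1}}f_{i-1},\qquad\alpha\ge\frac{a_i}3.$$
Hence $\langle\nu_k,w_{2i}\rangle\ge(\frac1{24}-\frac9{512})a_i^2\ge\frac3{128}a_i^2$. The inner products with $w_{2i-2}$ and $w_{2i-1}$ are at most $a_i^2/128$. All remaining ones are nonpositive.

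For $k=2i$ we have
$$\nu_k=\alpha e_i+\beta f_i-\frac{a_{i+1}}{1024}e_{i+1}+\frac{a_{i+1}}{64}f_{i+1},\qquad\frac{3a_i}8\le\alpha\le a_i,\quad\frac{a_i}{16}\le\beta\le\frac{a_i}8.$$
Hence $\langle\nu_k,w_{2i+1}\rangle\ge(2^{-8}-2^{-12}-2^{-20})a_{i+1}^2\ge a_{i+1}^2/300$. The inner products with $w_{2i+2}$ and $w_{2i+3}$ are at most $17a_{i+1}^2/8192$ and $a_{i+1}^2/1024$, respectively. All remaining ones are nonpositive. This proves (18).

**Step 2.** *Raising the residual inside a window.*

A *window* with centre $N$, depth $J$ and level $\gamma$ is a set $\{k:|k-N|\le4^{J+1}\}$ of positive integers on which $\gamma\le\varrho_k\le2\gamma$. Suppose that pairwise disjoint windows are given. Each window receives its own basis vectors $g_1,\dots,g_J$, with $A^2g_l=\lambda_lg_l$. Here
$$\lambda_l=2^{-14}4^{-l},\qquad R_l=2^l\gamma/8,\qquad T_l=2(4+\dots+4^l)<3\cdot4^l,\qquad T_0=0.$$
For each window and $1\le l\le J$, define
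$$F_k=\begin{cases}4^{-l}R_l\,g_l,&k\text{ odd},\ N-T_l\le k<N-T_{l-1},\\-4^{-l}R_l\,g_l,&k\text{ odd},\ N+T_{l-1}\le k<N+T_l.\end{cases}$$
Each of these ranges contains $4^l$ odd indices. Put $F_k=0$ for all other $k$. Starting from $u_0=u_1=0$, define recursively
$$u_{k+1}=(u_k-\tau_kA^2u_k+F_k)_+,$$
where $\tau_k$ is given by (13) and the positive part is taken coordinatewise.

The $g_l$-coordinate stays in $[0,R_l]$ and vanishes for $|k-N|\ge T_l$. Thus $u_k=0$ unless $|k-N|\le T_J$ for some window. For such $k$,
$$\|Aw_k\|\ge2^{-10}\gamma,\qquad\|A^2u_k\|\le\sum_l\lambda_lR_l\le2^{-17}\gamma,\qquad\tau_k\le2^{11}.$$
In particular, (17) holds.

Lemma 2, applied to the nonnegative orthant, gives
$$\langle u_k-\tau_kA^2u_k-u_{k+1},\ u_{k+1}-u_j\rangle\ge-\langle F_k,u_{k+1}-u_j\rangle.$$
The right side vanishes if $F_k=0$ or $j=k+1$. Otherwise $k=2i-1$ lies in a window, and the right side is at least $-4^{-l}R_l^2=-\gamma^2/64\ge-a_i^2/64$. Together with (18), this proves (14).

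Since $\lambda_l\sum_{k=N-T_l}^{N-1}\tau_k\le3/8$, each increment of the $g_l$-coordinate keeps at least half its size until time $N$. Thus $\langle u_N,g_l\rangle\ge R_l/2$, and
$$\|Ax_N\|^2\ge\sum_{l=1}^J\lambda_lR_l^2/4=2^{-22}J\gamma^2\ge2^{-24}J\varrho_N^2. \tag{19}$$

**Step 3.** *Choice of the windows.*

Since $\sum\varrho_k=\infty$, infinitely many $n$ satisfy $\varrho_n\ge n^{-2}$. For such $n$, the interval $[\varrho_n,\varrho_1]$ is covered by $O(\log n)$ intervals of the form $[\gamma,2\gamma]$. By monotonicity, for large $n$ one of them contains $\varrho_k$ for at least $\sqrt n$ consecutive indices in $[n/2,n]$. So $[n/2,n]$ contains a window of depth $J=\lfloor(\log n)/4\rfloor$.

Take these $n$ sparse enough that the windows are disjoint. At their centres, (19) gives $\|Ax_N\|\ge c\varrho_N\sqrt{\log n}$, which proves the first assertion. If $\varrho_k^2\log k\not\to0$, choose the $n$ so that $\varrho_n^2\log n$ is bounded away from zero. Since $\varrho_N\ge\varrho_n$, the second assertion follows. □

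The last example shows that flatness cannot be omitted from Theorem 1(ii) even in finite dimensions.

**Example 3** *For each $p\in(0,1/2)$ there are a closed convex cone $C\subset\mathbb R^3$, an orthogonal projection $A$, and parameters $\varrho_k\sim k^{-p}$ for which (13) has an unbounded orbit.*

*Proof* Let $q=1/(2p)>1$. The function $h(t,b)=|b|^qt^{1-q}$ is convex and differentiable for $t>0$. Let $C$ be the closure of $\{(t,a,b):t>0,\ a\ge h(t,b)\}$, and let $A(t,a,b)=(0,a,b)$. Put $\beta_k=\epsilon k^{-p}$, where $\epsilon>0$ and $q\epsilon^{2q-2}\le1/2$.

We seek an orbit $x_k=(t_k,a_k,(-1)^k\beta_k)$ with $t_1=1$, $a_k=h(t_k,\beta_k)$ and $\tau_k=1+\theta_k$. The vector $(\partial_th,-1,\partial_bh)$ is an outer normal to $C$. Hence $x_{k+1}=P_C(x_k-\tau_kAx_k)$ holds if, for some $\lambda_k>0$,
$$\lambda_k=a_{k+1}+\theta_ka_k,\qquad\theta_k\beta_k=\beta_{k+1}+\frac{q\lambda_ka_{k+1}}{\beta_{k+1}},\qquad t_{k+1}-t_k=\frac{(q-1)\lambda_ka_{k+1}}{t_{k+1}}.$$
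For any $t_{k+1}\ge t_k\ge1$ we have $qa_ka_{k+1}/(\beta_k\beta_{k+1})\le1/2$. So the first two equations have a positive solution $(\lambda_k,\theta_k)$. It depends continuously on $t_{k+1}$ and satisfies $a_{k+1}\le\lambda_k\le4\beta_k^q$. The intermediate value theorem then gives $t_{k+1}>t_k$ solving the third equation.

The second equation shows that $\theta_k\to1$, so $\varrho_k:=\tau_k\|Ax_k\|\sim2\epsilon k^{-p}$. The third gives
$$t_{k+1}-t_k\ge(q-1)\beta_{k+1}^{2q}\,t_{k+1}^{1-2q}.$$
Since $\sum\beta_k^{2q}=\infty$, it follows that $t_k\to\infty$. As $C$ is a cone, we may finally divide all $x_k$ and $\varrho_k$ by $2\epsilon$. □
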